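\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{claim}{\par\medskip\noindent\textit{Claim:} }{\par}
\newenvironment{claimproof}{\par\noindent\textit{Proof of Claim:} }{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\title{The sharp one-sweep rate of random-order best replies in symmetric monotone
pairwise Mean Field Games of Controls with Dirichlet boundary conditions}
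\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bongini and Salvarani compute equilibria of mean field games of controls with absorption by
letting particles play best replies one at a time, in a random order which is redrawn at every
sweep. We find the limits of this iteration, with replies taken over the whole horizon. Suppose
that the interaction is pairwise, symmetric and monotone, and that the drift and the exit cost do
not depend on the population. Then, in the limit of many particles, every sweep divides the
optimality gap of the dual problem by at least $8.14\ldots$, whatever the horizon, the diffusion
and the strength of the interaction. This number is given by an explicit transcendental system,
and we construct planar games showing that it cannot be increased. Other examples show that no
factor above $10$ per sweep can be guaranteed in the long run. For $N$ particles the upper bound
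holds up to an error $O(N^{-1/2})$. Symmetry cannot be dropped: we give a monotone game with a
unique equilibrium from which, for suitable starts and with high probability, the iteration stays
away for $e^{cN}$ sweeps.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context and literature review.}
Mean field games \cite{LL} describe Nash equilibria among many small agents. In a mean field game
of controls, the cost of an agent depends on the joint law of the states and the controls. Bongini
and Salvarani \cite{BS} studied such games when agents are removed at the boundary of a domain,
and the well-posedness theory was developed further in \cite{GR}. To compute equilibria,
\cite[Section 5]{BS} proposes a particle method. In each iteration, which we call a \emph{sweep},
the particles are put in a random order, and one after another they switch to a best reply to the
current state. There is no damping parameter. Three sweeps suffice in the experiment reported
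there, but no convergence analysis is given. Sequential best replies are also used in \cite{MPS}.

The available guarantees for mean field games concern other iterations. Fictitious play is studied
for potential games in \cite{CH}. With a line search it converges linearly for monotone potential
games with nondegenerate diffusion and strongly convex control cost, at a rate which depends on
the data \cite{LP}. Extragradient methods converge linearly under strong monotonicity \cite{Mey}.
For $N$ agents with nonconvex strategy sets, the stochastic Frank--Wolfe method of \cite{BLOPW}
has a sublinear rate. In population games with finitely many actions, continuous-time best-reply
dynamics converge under monotonicity, without any potential \cite{HS,HLMS}.

The closest work belongs to optimization. For symmetric interactions, the method of \cite{BS} is
essentially dual coordinate ascent with random permutations. Shalev-Shwartz and Zhang \cite{SZ}
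analysed that algorithm under independent sampling and tested the permuted version
experimentally. Rates for permuted coordinate descent on quadratics with permutation-invariant
Hessians are given in \cite{LW}, and \cite{KLY} proves a strict advantage over independent
sampling on such a class. The worst-case complexities of the two sampling rules are compared in
\cite{Tight}. These works treat a fixed number of coordinates. We let that number tend to infinity
and obtain the exact worst-case factor of a sweep, with individual costs which need not be
quadratic, smooth or convex. We know of no earlier result of this kind.

\paragraph{Aim of the paper and main contributions.}
We ask how much of the fast convergence seen in \cite{BS} can be turned into a theorem. We
consider pairwise interactions which satisfy the monotonicity condition of that paper, with a
drift and an exit cost independent of the population.

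Our first contribution is the best one-sweep guarantee for symmetric interactions, in the limit of
many particles (Theorem \ref{th:main}). A sweep multiplies the dual optimality gap by at most
\[
\theta=0.1228\ldots=1/8.14\ldots,
\]
and planar games with short horizons come arbitrarily close to this factor. For many consecutive
sweeps we prove that the best uniform factor per sweep lies in $[1/10,\theta]$; we do not
determine it exactly.

The second contribution is the corresponding estimate for $N$ particles
(Theorem \ref{th:particles}). In the same class of games, $O(\log N)$ sweeps give an equilibrium
up to $O(N^{-1/2})$. Apart from one scale factor, the constants do not depend on the game.

The third is a counterexample (Theorem \ref{th:failure}). If the interaction is monotone but not
symmetric, the iteration can remain far from the unique equilibrium for exponentially many sweeps.

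Two differences from \cite{BS} should be kept in mind. The implementation there compares costs
over a single time step, whereas our particles optimize over the whole horizon, as the definition
of a Nash equilibrium requires. Also, the congestion term in their experiment is not pairwise, so
our theorems do not cover that particular run.

\paragraph{Derivation of the model.}
An agent starting at $x\in\Omega$ follows
\[
dX_t=b(t,X_t,\alpha_t)\,dt+\sqrt{2\sigma}\,dW_t
\]
up to the time $\tau$, the smaller of $T$ and its exit time from $\Omega$. Its control takes values
in a set $A$ and is progressively measurable for the Brownian filtration. It pays
$\E[\int_0^\tau\cL(t,X_t,\alpha_t;\mu_t)\,dt+\psi(X_\tau)]$, where $\mu_t$ is the state-control
distribution of the agents still in $\Omega$. Suppose that, for a map $\phi$ with values in a
Hilbert space $V$,
\begin{equation}\label{eq:L}
\cL(t,x,\alpha;\nu)=\cL_0(t,x,\alpha)+\Big\langle\phi(x,\alpha),\int\phi\,d\nu\Big\rangle_V .
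\end{equation}
The population then acts only through the \emph{aggregate} $y(t)=\int\phi\,d\mu_t$, which is an
element of $\cH:=L^2(0,T;V)$. We call $\Xi(t):=\phi(X_t,\alpha_t)\mathbf 1_{\{t<\tau\}}$ the
\emph{footprint} of a trajectory. The cost takes the form
\begin{equation}\label{eq:J}
J(x,\alpha;y)=J(x,\alpha;0)+\ip{y}{\E\,\Xi}_{\cH}.
\end{equation}
Given the initial distribution $\overline m$, we put
\begin{equation}\label{eq:h}
h_x(y):=-\inf_\alpha J(x,\alpha;y),\qquad h(y):=\int_\Omega h_x(y)\,d\overline m(x).
\end{equation}
These functions are convex, and a best reply to $y$ satisfies $-\E\,\Xi\in\partial h_x(y)$.

Start a sweep from an aggregate $y_0$, and let $y(s)\in\cH$ be the aggregate when a fraction $s$
of the particles has been visited. Because the order is random, the footprints being erased have
mean $y_0$ throughout the sweep. Those being written have mean in $-\partial h(y(s))$. This
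suggests
\begin{equation}\label{eq:sweep}
y'(s)=-p(s)-y_0,\qquad p(s)\in\partial h(y(s)),\qquad y(0)=y_0,\qquad s\in[0,1].
\end{equation}
Lemma \ref{le:approx} makes this formal argument rigorous.

\paragraph{Structure of the paper.}
Section \ref{sec:prelim} contains the assumptions and the three theorems. The upper bound is
proved in Section \ref{sec:upper}, and the games giving the lower bounds are built in Section
\ref{sec:models}. Section \ref{sec:particles} treats finitely many particles, including the
counterexample. The Appendix solves the system which defines $\theta$.

\section{Preliminaries and main assumptions}\label{sec:prelim}

Let $h$ be any convex Lipschitz function on a real Hilbert space. Equation \eqref{eq:sweep} is the
gradient flow of $h+\ip{y_0}{\cdot}$. By \cite[Theorem 3.1 and Lemma 3.3]{Br}, it has a unique
Lipschitz solution, and $(h\circ y)'=\ip{p}{y'}$ almost everywhere.

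\begin{definition}
The \emph{sweep map} of $h$ is $Sy_0:=y(1)$. We denote by $y^*$ the unique minimizer of
$h+\frac12\|\cdot\|^2$, and define the \emph{gap}
\[
G(y):=h(y)+\tfrac12\|y\|^2-h(y^*)-\tfrac12\|y^*\|^2 .
\]
\end{definition}

Strong convexity gives $G(y)\ge\frac12\|y-y^*\|^2$. When $h$ comes from \eqref{eq:h}, the function
$h+\frac12\|\cdot\|^2$ is the usual dual functional of a potential game. The aggregate $y$ of any
equilibrium satisfies $-y\in\partial h(y)$, and therefore equals $y^*$.

\begin{framed}
\begin{center}\textbf{Assumptions (A)}\end{center}
\begin{enumerate}[label=(A\arabic*)]
\item $\Omega\subset\R^d$ is a bounded smooth domain, $A\subset\R^d$ is compact, $T>0$,
$\sigma\ge0$, and $\overline m$ is a probability measure on $\Omega$.
\item The drift $b(t,x,\alpha)$ is bounded, continuous and uniformly Lipschitz in $x$. The exit
cost $\psi(x)$ is continuous. Neither depends on the population.
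\item $\cL(t,x,\alpha;\nu)=\cL_0(t,x,\alpha)+\int\mathcal K((x,\alpha),\cdot)\,d\nu$, where
$\cL_0$ and $\mathcal K$ are continuous and $\mathcal K$ is symmetric.
\item For all $t$ and all positive measures $\nu^1,\nu^2$ of mass at most one on
$\overline\Omega\times A$,
\[
\int\big(\cL(t,x,\alpha;\nu^1)-\cL(t,x,\alpha;\nu^2)\big)\,d(\nu^1-\nu^2)\ge0 .
\]
\end{enumerate}
\end{framed}

The masses of $\nu^1$ and $\nu^2$ may differ, so (A4) says exactly that $\mathcal K$ is positive
semidefinite. Its reproducing kernel Hilbert space $V$ gives \eqref{eq:L}, with $V$ separable and
$\phi$ continuous. We set
\[
R:=\sqrt T\,\max\|\phi\|_V .
\]
Footprints have norm at most $R$, so $h_x$ and $h$ are $R$-Lipschitz. The integral in
\eqref{eq:h} makes sense, because the infimum of a jointly Borel function over the Polish space of
controls is universally measurable.

Write $\Theta(\nu):=\int\alpha\,d\nu$. The couplings
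$Q*\pi_{1\sharp}\nu+M_1\,\alpha\cdot\Theta(\nu)$ considered in \cite[Section 4]{BS} satisfy (A3)
and (A4) when $Q$ is continuous, even and positive definite and $M_1\ge0$. Our lower bounds use only
\begin{equation}\label{eq:model}
A\text{ a closed ball},\qquad b=\alpha,\qquad\psi=0,\qquad\cL=L(\alpha)+\alpha\cdot\Theta(\nu),
\end{equation}
with $L$ smooth and strongly convex.

The next lemma is proved in the Appendix.

\begin{lemma}\label{le:constants}
There are $a\in(2.2,2.4)$ and $\ell\in(1.047,1.049)$ such that $\omega:=\sqrt{a^2+\ell^2}<\pi$ and
\begin{equation}\label{eq:system}
2\cos a-1=e^\ell\cos\omega,\qquad 2\,\frac{\sin a}{a}=e^\ell\,\frac{\sin\omega}{\omega}.
\end{equation}
\end{lemma}

We fix such a solution and set $\theta:=e^{-2\ell}$, so that $8.11<1/\theta<8.15$. Numerically,
$a\approx2.3086$, $\ell\approx1.04854$ and $1/\theta\approx8.142$. The main theorem shows in
particular that $\theta$ does not depend on the solution chosen.

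\begin{theorem}[Sharp factor of one sweep]\label{th:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions (A), $G(Sy)\le\theta\,G(y)$ for every $y\in\cH$.
\item Let $d=2$ and fix $\Omega,\sigma,\overline m$ as in (A1). For every $\theta'<\theta$ there
are a horizon $T$, a game \eqref{eq:model} and a constant control whose aggregate $y_0$ satisfies
$G(Sy_0)>\theta'G(y_0)$.
\item Let $d=1$ and fix $\Omega,\sigma,\overline m$ as in (A1). For every $n_0$ there are a horizon
$T$, a game \eqref{eq:model} and a constant control whose aggregate $y_0$ satisfies
$G(S^ny_0)\ge\frac12\,10^{-n}G(y_0)>0$ for all $n\le n_0$.
\end{enumerate}
\end{theorem}

\begin{definition}[Particle method]\label{def:method}
Fix starting points $x_1,\dots,x_N\in\Omega$. Particle $i$ stores a footprint $\Xi_i$, and
$Y:=\frac1N\sum_i\Xi_i$. In a sweep, the particles are drawn uniformly without replacement. When
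particle $i$ is drawn, it selects, measurably in terms of the past, a control which is optimal up
to $R^2/N$ against $Y-\Xi_i/N$. It runs this control from $x_i$ with a fresh Brownian motion and
overwrites $\Xi_i$ with the resulting footprint. We write $Y^n$ and $\alpha_i^n$ for the aggregate
and the controls after $n$ sweeps.
\end{definition}

\begin{theorem}[Finitely many particles]\label{th:particles}
Let Assumptions (A) hold with $\overline m=\frac1N\sum_i\delta_{x_i}$.
\begin{enumerate}[label=(\roman*)]
\item For all $n\ge0$,
\[
\E\,G(Y^{n+1})\le\theta\,\E\,G(Y^n)+22R^2/\sqrt N .
\]
No smaller constant than $\theta$ works for all games, even with a game-dependent remainder which
merely tends to zero as $N\to\infty$.
\item For $\rho\in(\sqrt\theta,1)$ there is $C_\rho$, depending only on $\rho$, such that for all
$n\ge1$
\begin{align*}
\big(\E\|Y^n-y^*\|^2\big)^{1/2}&\le C_\rho R\,(\rho^n+N^{-1/2}),\\
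\frac1N\sum_{i=1}^N\E\Big[J(x_i,\alpha^n_i;Y^n)-\inf_\alpha J(x_i,\alpha;Y^n)\Big]
&\le C_\rho R^2(\rho^n+N^{-1/2}).
\end{align*}
\end{enumerate}
\end{theorem}

For the last theorem we identify $\R^2$ with $\C$, keeping the dot for the real scalar product.
Consider
\begin{equation}\label{eq:rot}
A=\{|\alpha|\le1\},\quad b=\alpha,\quad\psi=0,\quad
\cL=\tfrac12|\alpha|^2+\alpha\cdot\big(\kappa\,\Theta(\nu)\big),\quad\kappa=\eps+\mathrm i\pi .
\end{equation}
Here the footprint is $\alpha_t\mathbf 1_{\{t<\tau\}}$, the aggregate is $y(t)=\Theta(\mu_t)$, and
$R=\sqrt T$. With these conventions Definition \ref{def:method} still makes sense.

\begin{theorem}[Failure without symmetry]\label{th:failure}
Let $\Omega\subset\R^2$ be a bounded smooth domain, $K\subset\Omega$ a compact set and $\sigma>0$.
There are $T_0,\eps_0,c,N_0>0$ with the following property. For $T\le T_0$ and
$0\le\eps\le\eps_0$, the game \eqref{eq:rot} satisfies Assumptions (A) except for the symmetry of
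$\mathcal K$, and its only equilibrium is $\alpha=0$. Run the particle method with exact best
replies, $N\ge N_0$, all $x_i\in K$, and $|Y^0(t)|\ge1/30$ for $t<T$. Then, with probability at
least $1-2e^{-cN}$,
\[
\|Y^n\|\ge R/50\qquad\text{for all }n\le e^{cN}.
\]
\end{theorem}

\section{Contraction of the gap}\label{sec:upper}

In this section $h$ is an arbitrary convex Lipschitz function on a Hilbert space.

\subsection{Stability of the map $S$}

\begin{lemma}\label{le:stab}
Let $y$ and $\tilde y$ solve \eqref{eq:sweep} for $(h,y_0)$ and $(\tilde h,\tilde y_0)$. If
$|h-\tilde h|\le\eta$ along both paths, then
\[
\max_{s\in[0,1]}\|y(s)-\tilde y(s)\|\le3\|y_0-\tilde y_0\|+2\sqrt\eta .
\]
\end{lemma}
\begin{proof}
Let $v=y-\tilde y$ and $\Delta=\max\|v\|$. The subgradient inequalities give
$\ip{p-\tilde p}{v}\ge-2\eta$. Hence $(\|v\|^2)'\le4\eta+2\|v(0)\|\Delta$, and
$\Delta^2\le\|v(0)\|^2+4\eta+2\|v(0)\|\Delta$. Solving for $\Delta$ gives the statement.
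\end{proof}

In particular $S$ is $3$-Lipschitz. The path starting at $y^*$ is constant, so $Sy^*=y^*$.

Replacing $h$ by $h(y^*+\cdot)-h(y^*)+\ip{y^*}{\cdot}$ and $y$ by $y-y^*$ preserves both
\eqref{eq:sweep} and the gap. In the proofs of this section we may therefore assume
\begin{equation}\label{eq:normal}
y^*=0,\qquad h(0)=0,\qquad G=h+\tfrac12\|\cdot\|^2,\qquad h(y(s))\le\ip{p(s)}{y(s)} .
\end{equation}
The last relation is the subgradient inequality between $y(s)$ and $0$.

\begin{lemma}\label{le:smooth}
For every $y_0$ we have $G(Sy_0)\le\frac72\|y_0-y^*\|^2$.
\end{lemma}
\begin{proof}
Put $y_1=Sy_0$. The function $U=h+\ip{y_0}{\cdot}$ is nonincreasing along the path, so
\eqref{eq:normal} gives $\frac12(\|y\|^2)'\le-U(y)\le-U(y_1)$. Integrating, we obtain
$G(y_1)\le\frac12\|y_0\|^2-\ip{y_0}{y_1}$. It remains to use $\|y_1\|\le3\|y_0\|$.
\end{proof}

\subsection{A weighted inequality}

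We shall integrate the inequality in \eqref{eq:normal} against a weight, and later build the worst
example from the case of equality. This general strategy is that of performance estimation
\cite{DT}. The weight comes from writing a chord of the unit circle in polar coordinates:
\[
q(s)\,e^{\mathrm i a\,r(s)}=1-s+se^{\mathrm ia},\qquad s\in[0,1].
\]
Here $q>0$, and $r$ increases smoothly from $0$ to $1$. Since the right-hand side is affine,
\begin{equation}\label{eq:chord}
q''=a^2r'^2q,\qquad q^2r'=c_a:=\frac{\sin a}a,\qquad q(0)=q(1)=1,\qquad q'(1)=-q'(0)=1-\cos a .
\end{equation}

\begin{lemma}\label{le:weighted}
Let $z$ be a Lipschitz path on $[0,1]$ with values in a Hilbert space and endpoints $z_0,z_1$. Then
\[
\int_0^1\big(\|z'\|^2-\ell^2r'^2\|z\|^2\big)\,ds\ge
\tfrac12\|z_0\|^2+\tfrac12\|z_1\|^2-e^\ell\ip{z_0}{z_1}.
\]
\end{lemma}
\begin{proof}
Write $z(s)=q(s)\zeta(r(s))$, and let a dot denote differentiation in $r$. Then
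\[
\|z'\|^2=\big(qq'\|\zeta\|^2\big)'-qq''\|\zeta\|^2+q^2r'^2\|\dot\zeta\|^2 .
\]
By \eqref{eq:chord}, the integral in the statement equals
\begin{equation}\label{eq:changed}
(1-\cos a)\big(\|z_0\|^2+\|z_1\|^2\big)+c_a\int_0^1\big(\|\dot\zeta\|^2-\omega^2\|\zeta\|^2\big)\,dr .
\end{equation}
Let $\bar\zeta(r)=\big(z_0\sin(\omega(1-r))+z_1\sin(\omega r)\big)/\sin\omega$. It solves
$\ddot{\bar\zeta}=-\omega^2\bar\zeta$ and has the same endpoints as $\zeta$. The last integral is
therefore the sum of its values at $\bar\zeta$ and at $\zeta-\bar\zeta$. The second value is
nonnegative by Wirtinger's inequality, because $\omega<\pi$. The first is
\[
\frac{\omega}{\sin\omega}\Big(\cos\omega\,\big(\|z_0\|^2+\|z_1\|^2\big)-2\ip{z_0}{z_1}\Big).
\]
By \eqref{eq:system}, $c_a\omega/\sin\omega=e^\ell/2$ and
$1-\cos a+\frac12e^\ell\cos\omega=\frac12$. Substituting in \eqref{eq:changed} ends the proof.
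\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Assume \eqref{eq:normal}. Put $w=e^{\ell r}$, $z=wy$ and $y_1=Sy_0$. Since $w^2$ is increasing,
almost everywhere
\[
\big(w^2h(y)\big)'=(w^2)'h(y)+w^2\ip p{y'}\le\ip p{(w^2y)'}
=-\ip{y_0}{(w^2y)'}-\ip{y'}{(w^2y)'} .
\]
We have $y'=(z'-\ell r'z)/w$ and $(w^2y)'=w(z'+\ell r'z)$. The last scalar product is thus
$\|z'\|^2-\ell^2r'^2\|z\|^2$. We integrate and apply Lemma \ref{le:weighted}, with $z_0=y_0$ and
$z_1=e^\ell y_1$:
\begin{align*}
e^{2\ell}h(y_1)-h(y_0)
&\le\|z_0\|^2-e^\ell\ip{z_0}{z_1}
-\Big(\tfrac12\|z_0\|^2+\tfrac12\|z_1\|^2-e^\ell\ip{z_0}{z_1}\Big)\\
&=\tfrac12\|y_0\|^2-\tfrac12e^{2\ell}\|y_1\|^2 .
\end{align*}
This is $e^{2\ell}G(y_1)\le G(y_0)$.
\end{proof}

\begin{remark}
For sampling with replacement, the analogue of \eqref{eq:sweep} is $y'\in-\partial G(y)$. As $G$ is
$1$-strongly convex, this flow divides the gap by at least $e^2=7.38\ldots$ per unit time, with
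equality for $h=0$. The worst case of a reshuffled sweep is thus strictly better.
\end{remark}

\section{Extremal models}\label{sec:models}

We first construct two convex functions $h_0$ in finite dimension, and denote their sweep maps and
gaps by $S_0$ and $G_0$. We then reproduce their behaviour in games of the form \eqref{eq:model}.

\subsection{A planar spiral}

\begin{proposition}\label{pr:spiral}
There is a convex Lipschitz function $h_0$ on $\R^2=\C$ with $G_0(S_01)=\theta\,G_0(1)>0$.
\end{proposition}
\begin{proof}
Let $\gamma=-\ell+\mathrm i\omega$ and define
\[
y(s):=q(s)e^{\gamma r(s)},\qquad p(s):=-y'(s)-1,\qquad h_0(z):=\max_{s\in[0,1]}p(s)\cdot z .
\]
By \eqref{eq:chord}, $y''=(a^2+\gamma^2)r'^2y=-2\mathrm i\ell\omega\,r'^2y$. Hence, for
$s,\bar s\in[0,1]$,
\[
p'(s)\cdot y(\bar s)=2\ell\omega\,r'(s)^2\,|y(s)|\,|y(\bar s)|\,
\sin\big(\omega(r(\bar s)-r(s))\big).
\]
As $\omega<\pi$, this is positive for $s<\bar s$ and negative for $s>\bar s$. The maximum defining
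$h_0(y(\bar s))$ is therefore attained at $\bar s$, which gives
$p(\bar s)\in\partial h_0(y(\bar s))$. So $y$ solves \eqref{eq:sweep} with $y_0=1$, and
$S_01=e^\gamma$.

Along the path,
\[
h_0(y)=-\tfrac12(|y|^2)'-\operatorname{Re}y
=e^{-2\ell r}\big(\ell c_a-qq'-qe^{\ell r}\cos(\omega r)\big).
\]
The bracket equals $\ell c_a-\cos a>0$ at $s=0$. By \eqref{eq:system} it has the same value at
$s=1$. Since also $|e^\gamma|^2=\theta$, the function $h_0+\frac12|\cdot|^2$ takes a value $B>0$ at
$1$ and the value $\theta B$ at $S_01$. Its minimum $B_*$ is at most $h_0(0)=0$. Thus
\[
G_0(S_01)=\theta B-B_*\ge\theta(B-B_*)=\theta\,G_0(1)>0 .
\]
The opposite inequality was proved in Section \ref{sec:upper}.
\end{proof}

\subsection{A self-similar example}

\begin{proposition}\label{pr:selfsimilar}
There is a convex Lipschitz function $h_0$ on $\R$ with $G_0(S_0^n1)=10^{-n}G_0(1)>0$ for all $n$.
\end{proposition}
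\begin{proof}
Let $\lambda=10^{-1/2}$ and $v\in[0,1]$. Set $h_0(0)=0$, and for each $j\ge0$ let
$h_0'=v(-\lambda)^j$ between $(-\lambda)^{j+2}$ and $(-\lambda)^j$. Outside $[-\lambda,1]$, continue
$h_0$ with the extreme slopes. This function is convex and nonnegative, and
\begin{equation}\label{eq:scaling}
h_0(-\lambda z)=\lambda^2h_0(z)\qquad\text{for }z\in[-\lambda,1].
\end{equation}
The solution of \eqref{eq:sweep} starting at $1$, continued beyond $s=1$ if necessary, is
decreasing. It reaches $-\lambda$ at time
\[
\mathcal T(v)=\int_{-\lambda}^1\frac{dz}{1+h_0'(z)}
=(1-\lambda^2)\sum_{j\ge0}\lambda^{2j}f(v\lambda^{2j}),
\qquad f(u):=\frac1{1+u}+\frac\lambda{1-\lambda u}.
\]
The function $f$ is convex on $[0,1]$, with $f(1)<0.963<f(0)<1.317$. Therefore
$\mathcal T(1)\le0.9f(1)+0.1f(0)<1$, while $\mathcal T(0)=1+\lambda>1$. By continuity we can choose
$v$ with $\mathcal T(v)=1$, that is, with $S_01=-\lambda$.

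By \eqref{eq:scaling}, multiplying the path by $(-\lambda)^n$ gives the solution starting at
$(-\lambda)^n$. Hence $S_0^n1=(-\lambda)^n$. Since $G_0(z)=h_0(z)+z^2/2$, the statement follows
from \eqref{eq:scaling}.
\end{proof}

\subsection{Realization by games with absorption}

\begin{lemma}\label{le:realize}
Fix $\Omega,\sigma,\overline m$, a convex Lipschitz function $h_0$ on $\R^d$ and $z\in\R^d$. There
are games \eqref{eq:model}, indexed by their horizon $T\in(0,1]$, with $z\in A$ and
\[
\lim_{T\to0}T^{-1}G(S^ny_0)=G_0(S_0^nz)\qquad\text{for every }n\ge0 .
\]
Here $y_0$ is the aggregate obtained when all agents use the constant control $z$.
\end{lemma}
\begin{proof}
Let $A$ be the closed ball centred at $0$ of radius $M>\max(|z|,\operatorname{Lip}h_0)$, and put
$\bar L(\alpha):=\max_{v\in A}(-\alpha\cdot v-h_0(v))$. For $v\in A$ we have
\[
\max_{\alpha\in A}\big(-\alpha\cdot v-\bar L(\alpha)\big)=h_0(v),
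\]
the maximum being attained at any $\alpha\in-\partial h_0(v)$. Mollifying $\bar L$ and adding a
small multiple of $|\alpha|^2$, we get a smooth strongly convex $L$ with $|L-\bar L|\le T$ on $A$.
This defines the game.

Whatever the controls, the mass leaving before time $T$ is at most
\[
\delta_T:=\int_\Omega\mathbb P\Big(MT+\sqrt{2\sigma}\max_{t\le T}|W_t|
\ge\operatorname{dist}(x,\partial\Omega)\Big)\,d\overline m(x),
\]
which tends to $0$ with $T$. Let $\mathcal B\subset\cH$ be the set of $A$-valued functions, and let
$\tilde h(y):=\int_0^Th_0(y(t))\,dt$. If the running cost were paid up to $T$ instead of $\tau$, it
could be minimized pointwise in time. Consequently, with $C$ independent of $T$,
\[
|h-\tilde h|\le T(T+C\delta_T)=o(T)\qquad\text{on }\mathcal B .
\]

Both $h$ and $\tilde h$ are $M$-Lipschitz for the $L^1$ norm, so their subgradients belong to
$\mathcal B$. The two minimizers $y^*$ then belong to $\mathcal B$. So do the solutions of
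\eqref{eq:sweep} which start there, because $y(s)=(1-s)y_0-\int_0^sp$. In particular, the gaps of
$h$ and $\tilde h$ differ by $o(T)$ on $\mathcal B$.

On constant functions, $\tilde h$ has sweep map $S_0$ and gap $TG_0$. We have
$\|y_0-z\|\le M\delta_T\sqrt T$, so Lemma \ref{le:stab} gives
$\|S^ny_0-S_0^nz\|=o(\sqrt T)$ by induction on $n$. The gaps are $2M\sqrt T$-Lipschitz on
$\mathcal B$, and the limit follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii) and (iii)]
Apply Lemma \ref{le:realize}, with $z=1$, to the functions of Propositions \ref{pr:spiral} and
\ref{pr:selfsimilar}, and take $T$ small.
\end{proof}

\section{The numerical method}\label{sec:particles}

\subsection{Convergence for symmetric interactions}

\begin{lemma}\label{le:approx}
In the setting of Theorem \ref{th:particles}, condition on the history up to the beginning of a
sweep. Let $Y_k$ be the aggregate after $k$ updates of that sweep, and let $y$ solve
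\eqref{eq:sweep} with $y_0=Y_0$. Then
\[
\big(\E\|Y_k-y(k/N)\|^2\big)^{1/2}\le11R/\sqrt N,\qquad0\le k\le N .
\]
\end{lemma}
\begin{proof}
Let $\Xi_1,\dots,\Xi_N$ be the footprints at the beginning of the sweep. Put
$e_k=Y_k-y(k/N)$ and $\Delta=\max_k(\E\|e_k\|^2)^{1/2}$. Let $I$ be the particle drawn at step
$k+1$, and let $g$ be the conditional mean of its new footprint, given $I$ and the first $k$ steps.
Since $\|e_{k+1}-e_k\|\le4R/N$,
\begin{equation}\label{eq:step}
\E\|e_{k+1}\|^2\le\E\|e_k\|^2+\frac{16R^2}{N^2}
+2\int_{k/N}^{(k+1)/N}\E\ip{e_k}{g-\Xi_I+p(s)+Y_0}\,ds .
\end{equation}
Fix $s$ in this interval with $p(s)\in\partial h(y(s))$. By the sum rule for continuous convex
functions, $p(s)=\frac1N\sum_ip_i$ with $p_i\in\partial h_{x_i}(y(s))$. We split
\[
g-\Xi_I+p(s)+Y_0=(g+p_I)+\zeta_I,\qquad\zeta_i:=p(s)+Y_0-p_i-\Xi_i .
\]

Consider the first term. Changing the aggregate by $\Xi_I/N$ changes every cost by at most $R^2/N$.
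The selected control is therefore optimal up to $3R^2/N$ against $Y_k$. By \eqref{eq:J},
\[
\ip{p_I}{Y_k-y(s)}\le h_{x_I}(Y_k)-h_{x_I}(y(s))\le-\ip g{Y_k-y(s)}+3R^2/N .
\]
As $\|y(s)-y(k/N)\|\le2R/N$, it follows that $\ip{e_k}{g+p_I}\le7R^2/N$.

For the second term, the $\zeta_i$ are deterministic, sum to zero and satisfy
$\frac1N\sum_i\|\zeta_i\|^2\le4R^2$. Given the first $k$ steps, the mean of $\zeta_I$ is the average
of $\zeta_i$ over the $N-k$ particles not yet drawn. These form a uniformly distributed subset, so
this average has second moment at most $4R^2/(N-k)$. Thus
$\E\ip{e_k}{\zeta_I}\le2R\Delta/\sqrt{N-k}$.

Summing \eqref{eq:step} over $k$ gives $\Delta^2\le30R^2/N+8R\Delta/\sqrt N$, and so
$\Delta\le11R/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:particles}]
The points $Y^n$, $SY^n$ and $y^*$ lie in the ball of radius $R$, on which $G$ is $2R$-Lipschitz. By
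Lemma \ref{le:approx},
\begin{equation}\label{eq:twosided}
|\E\,G(Y^{n+1})-\E\,G(SY^n)|\le22R^2/\sqrt N .
\end{equation}
Together with Theorem \ref{th:main}(i), this proves the inequality in (i).

To see that $\theta$ is optimal, take $\theta'<\theta$, put all particles at one point $x$, and use
the game of Theorem \ref{th:main}(ii) for $\overline m=\delta_x$. Initialize the footprints by
independent runs of the constant control. Then $\E\|Y^0-y_0\|^2\le R^2/N$. By \eqref{eq:twosided},
$\E\,G(Y^1)-\theta'\E\,G(Y^0)$ tends to $G(Sy_0)-\theta'G(y_0)>0$ as $N\to\infty$.

For (ii), Lemma \ref{le:smooth} and Theorem \ref{th:main}(i) give
$\|S^jy-y^*\|\le\sqrt7\,\theta^{(j-1)/2}\|y-y^*\|$ for $j\ge1$. Fix $j$, depending only on $\rho$,
for which this factor is at most $\rho^j$. Put $d_n=(\E\|Y^n-y^*\|^2)^{1/2}$. Since $S$ is
$3$-Lipschitz, $j$ applications of Lemma \ref{le:approx} yield
\[
d_{n+j}\le\rho^jd_n+11\cdot3^jR/\sqrt N .
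\]
With $d_n\le2R$, this gives the first estimate.

Finally, the control chosen at step $k+1$ of the $n$-th sweep is optimal against $Y^n$ up to
$3R^2/N+2R\|Y_k-Y^n\|$. Lemmas \ref{le:stab} and \ref{le:approx} give
$\E\|Y_k-Y^n\|\le11R/\sqrt N+3d_{n-1}+d_n$. Averaging over $k$ proves the second estimate.
\end{proof}

\subsection{A monotone game on which the method fails}

\begin{proof}[Proof of Theorem \ref{th:failure}]
The integral in (A4) equals $\eps|\Theta(\nu^1)-\Theta(\nu^2)|^2\ge0$. The zero control costs
nothing and is optimal against the zero aggregate, so it is an equilibrium. In any equilibrium, with
aggregate $y$, the mean cost $\frac12\E\int_0^\tau|\alpha_t|^2dt+\eps\|y\|^2$ must be nonpositive.
Hence $\alpha=0$ up to time $\tau$.

From now on $T,\eps\le1$, so that $|\kappa|\le4$. Let $\Pi$ be the projection onto the closed unit
disc.

\begin{claim}
For small $T$ and any aggregate with $|y(t)|\le1$, a best reply exists, and up to time $\tau$ it
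satisfies $|\alpha_t+\Pi(\kappa y(t))|\le C\sqrt T$. Here $C$ depends only on $\Omega$ and $\sigma$.
\end{claim}
\begin{claimproof}
The function $H(p)=\max_{|\alpha|\le1}(-p\cdot\alpha-\frac12|\alpha|^2)$ is $1$-Lipschitz and
vanishes at $0$. The maximum is attained only at $-\Pi(p)$. Consider
\[
\partial_tu+\sigma\Delta u-H(Du+\kappa y(t))=0,\qquad
u=0\ \text{ on }\partial\Omega\text{ and at }t=T .
\]
The Dirichlet heat semigroup satisfies $\|De^{t\sigma\Delta}f\|_\infty\le Ct^{-1/2}\|f\|_\infty$ for
$t\le1$. Moreover, the heat equation with bounded source and zero data has its solution in
$W^{2,1}_m$ for every $m<\infty$. For both facts see \cite[Chapter IV]{LSU}. For small $T$,
Duhamel's formula and the contraction principle therefore give a solution $u$ in these spaces, with
$\|Du\|_\infty\le C\sqrt T(\|Du\|_\infty+4)$. Thus $\|Du\|_\infty\le C\sqrt T$ after enlarging $C$.

By It\^o's formula for Sobolev functions \cite[Section 2.10]{Kr}, a control is optimal if and only
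if $\alpha_t=-\Pi(Du(t,X_t)+\kappa y(t))$ almost everywhere on $\{t<\tau\}$. Such a control exists,
because an equation with bounded measurable drift and nondegenerate additive noise has a strong
solution \cite{Ve}. The bound follows since $\Pi$ is $1$-Lipschitz.
\end{claimproof}

We use the version of the best reply given by this feedback formula at every time. For $|z|\le1$,
set $\Sigma(z):=v(1)$, where
\[
v'=-\Pi(\mathrm i\pi v)-z,\qquad v(0)=z .
\]

\begin{claim}
If $1/30\le|z|\le1$, then $|\Sigma(z)|\ge1/30+1/300$.
\end{claim}
\begin{claimproof}
Put $\Phi(s)=\int_0^s\min(\pi,1/|v|)$, so that $\Pi(\mathrm i\pi v)=\mathrm i\Phi'v$. Then
$(e^{\mathrm i\Phi}v)'=-e^{\mathrm i\Phi}z$. It follows that $|v|\le2|z|$ and
\[
|\Sigma(z)|=|z|\,\Big|1-\int_0^1e^{\mathrm i\Phi(s)}ds\Big| .
\]
If $|z|\le1/(2\pi)$, then $\Phi(s)=\pi s$ and $|\Sigma(z)|=\sqrt{1+4/\pi^2}\,|z|\ge1.1|z|$.
Otherwise $\beta:=1/(2|z|)$ belongs to $[\frac12,\pi]$, and $\beta s\le\Phi(s)\le\pi$. Taking the
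real part,
\[
|\Sigma(z)|\ge\frac{\beta-\sin\beta}{2\beta^2}\ge\frac\beta{12}\Big(1-\frac{\beta^2}{20}\Big)>0.04 .
\]
The last inequality holds at $\beta=\frac12$ and $\beta=\pi$, and in between by concavity.
\end{claimproof}

\begin{claim}
There are $T_0,\eps_0,c,N_0>0$ such that, for $T\le T_0$, $\eps\le\eps_0$, $N\ge N_0$ and each fixed
$t<T$ and $n$,
\[
|Y^{n+1}(t)-\Sigma(Y^n(t))|\le1/300
\]
with probability at least $1-e^{-2cN}$.
\end{claim}
\begin{claimproof}
Condition on the first $n$ sweeps. Let $z_k$ be the value at time $t$ of the aggregate after $k$
further updates, and let $I_0,\dots,I_{N-1}$ be the order of the sweep. Let $\chi_j$ be the
indicator of the event
\[
T+\sqrt{2\sigma}\max_{[0,T]}|W|\ge\operatorname{dist}(K,\partial\Omega)
\]
for the Brownian motion used by particle $I_j$. If $\chi_j=0$, that particle is still in $\Omega$ at
time $t$. The first claim then gives
\[
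z_k=z_0+\frac1N\sum_{j<k}\big(-\Pi(\mathrm i\pi z_j)-z_0\big)+\mathcal E_k,
\]
where
\[
|\mathcal E_k|\le C\sqrt T+\eps+\frac4N+\frac1N\sum_{j<N}\chi_j
+\frac1N\Big|\sum_{j<k}\big(\Xi_{I_j}(t)-z_0\big)\Big|
\]
and the $\Xi_i$ are the old footprints. The $\chi_j$ are independent, and their common mean tends to
$0$ with $T$.

Hoeffding's inequality \cite{Ho} says that a sum of at most $N$ variables in $[-1,1]$, independent
or sampled without replacement, deviates from its mean by more than $N\eta$ with probability at most
$2e^{-N\eta^2/2}$. Apply it to the $\chi_j$ and to both coordinates of the last sum, and take a
union bound over $k$. For small $T$ and $\eps$ and large $N$, we obtain
$\max_k|\mathcal E_k|\le10^{-4}$ with probability at least $1-e^{-2cN}$.

The vector field $-\Pi(\mathrm i\pi\,\cdot)-z_0$ is $\pi$-Lipschitz and bounded by $2$. On the above
event, the discrete Gronwall lemma gives $|z_N-\Sigma(z_0)|\le e^\pi(10^{-4}+\pi/N)$, which is at
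most $1/300$ for large $N$.
\end{claimproof}

Call $t$ \emph{good} if $|Y^n(t)|\ge1/30$ for all $n\le e^{cN}$. By the last two claims and a union
bound, each $t<T$ is good with probability at least $1-e^{-cN}$. By Fubini's theorem and Markov's
inequality, the good times have measure at least $T/2$ with probability at least $1-2e^{-cN}$. On
that event $\|Y^n\|^2\ge T/1800\ge(R/50)^2$ for all $n\le e^{cN}$.
\end{proof}

\begin{remark}
The smallness condition (A6)(ii) of \cite{BS} does not exclude this example. The optimal feedback is
$\alpha^*(p;\nu)=-\Pi(p+\kappa\Theta(\nu))$, and that condition measures its variation in
$L^1(\Omega,dx)$. The Lipschitz constant appearing there is at most $4|\Omega|$, so the condition
holds when $\Omega$ is a small disc centred at the origin.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{le:constants}]
Let $F(a,\ell)=1-2\cos a+e^\ell\cos\omega$, with $\omega=\sqrt{a^2+\ell^2}$. System
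\eqref{eq:system} is equivalent to $F=\partial_aF=0$. On the rectangle
$[2.2,2.4]\times[1.047,1.049]$ we have $2.43<\omega<2.63$ and $2.84<e^\ell<2.86$. Hence
\begin{align*}
\partial_\ell F&=e^\ell\Big(\cos\omega-\frac\ell\omega\sin\omega\Big)<-2,\\
\partial_a^2F&=2\cos a-e^\ell\Big(\frac{a^2}{\omega^2}\cos\omega
+\frac{\ell^2}{\omega^3}\sin\omega\Big)\le2\cos2.2+e^\ell<2 .
\end{align*}
Direct evaluation gives, with errors below $10^{-5}$,
\[
F(2.2,1.049)=0.00146,\qquad F(2.3,1.049)=-0.00136,\qquad F(2.4,1.049)=0.00069 .
\]
Since $\partial_a^2F<2$, the function $F(\cdot,1.049)$ lies at most $0.0025$ below its piecewise
linear interpolant at these three points. It thus exceeds $-0.004$ on $[2.2,2.4]$, and the bound on
$\partial_\ell F$ gives $F(\cdot,1.047)>0$ there.

The continuous function $\ell\mapsto\min_{a\in[2.2,2.4]}F(a,\ell)$ is positive at $1.047$ and
negative at $1.049$, so it vanishes at some $\ell$ in between. For this $\ell$, both $F(2.2,\ell)$
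and $F(2.4,\ell)$ are positive, because $F$ decreases in $\ell$. The minimum is therefore attained
at an interior point $a$, where $F=\partial_aF=0$.
\end{proof}

\end{document}
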